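\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Short Proof for Near-Optimal Differentially Private\\ Stochastic Minimax Optimization in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

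\begin{abstract}
We revisit the theorem of Zhang, Thekumparampil, Oh and He on differentially private (DP) smooth convex-concave stochastic minimax optimization. It states that phased output perturbation around a black-box solver attains a near-optimal weak duality gap, and a variance-reduced solver makes the method run in near-linear time. We give a short proof with the same parameters and constants. The idea is to read the algorithm as an inexact proximal point method on the \emph{population} problem. A single perturbation inequality gives both the privacy and the accuracy of a phase, and a telescoping sum finishes the argument. No passage from stability to generalization is needed. The proof bounds the \emph{strong} duality gap, for which earlier work used a different algorithm. As a byproduct, we show that a single run can replace the separate primal and dual runs, with fewer logarithmic factors.
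\end{abstract}

\section{Introduction}

Differential privacy \cite{dwork2006} limits what a trained model can reveal about any one training sample. When training takes the form of a game, as in robust or adversarial learning, this leads to differentially private stochastic minimax optimization (DP-SMO):
\[
  \min_{x\in\cX}\max_{y\in\cY}\; F(x,y)\triangleq\E_{\xi\sim P}[f(x,y;\xi)],
\]
where $P$ is seen only through $n$ independent samples. Suppose that $f$ is convex-concave, $L$-Lipschitz and smooth, on domains of radius $D$ and dimension at most $d$. The main theorem of Zhang, Thekumparampil, Oh and He \cite[Section 4.2]{ztoh} says that their phased output perturbation method is $(\varepsilon,\delta)$-DP and has population weak duality gap at most
\begin{equation}\label{eq:target}
  16LD\log^2(n)\Big(\frac1{\sqrt n}+5\rho\Big),
  \qquad \rho\triangleq\frac{\sqrt{d\ln(5/\delta)}}{n\varepsilon}.
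\end{equation}
The method accepts any sufficiently accurate base solver, and a suitable one uses $\tilde\cO(n)$ gradients in total.

The difficulty in the original proof comes from comparing the \emph{empirical} saddle points of consecutive phases. Phase $k$ is tested against the dual solution of phase $k+1$, which itself depends on the data of phase $k$. The proof therefore needs a generalization theorem for saddle points, an extension of it to data-dependent test points, a nonexpansiveness lemma, and a coupling that carries stability from one phase to the next.

We instead compare each phase with the \emph{population} version of its own subproblem. The solution of that problem is fixed before the batch is read, so the only statistical fact we need is the variance of a sample mean at one point. That solution is also an exact proximal step on a deterministic function, so the errors telescope. The results are as follows.

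$\bullet$ We prove \eqref{eq:target} for the algorithm of \cite{ztoh}, with the strong gap in place of the weak gap (Theorem~\ref{thm:main}). The argument consists of Lemmas~\ref{lm:perturb}, \ref{lm:phase} and~\ref{lm:telescope}, followed by a substitution of parameters. Beyond elementary convexity, it uses only the minimax theorem, the Gaussian mechanism and basic composition.

$\bullet$ The conclusion of \cite{ztoh} asks for simpler algorithms. We show that one run on the pair $(x,y)$ suffices (Theorem~\ref{thm:single}). Its strong gap bound is smaller by a factor $\sqrt{\log n}$ than that of \cite{bgm23}, the best we know of. This result is not needed for Theorem~\ref{thm:main}.

\begin{table}[t]
\centering\small
\caption{Analyses of convex-concave DP-SMO in Euclidean geometry. The third column lists the factors multiplying $LD/\sqrt n$ and $LD\rho$, up to constants.}
\label{tab:compare}
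\begin{tabular}{llll}
\toprule
Analysis & Gap & Factors & Passage from sample to population\\
\midrule
\cite{ztoh} & weak & $\log^2n,\ \log^2n$ & stability, generalization, coupling across phases\\
\cite{bgm23} & strong & $\log^{3/2}n,\ \log^2n$ & stability, generalization, vector McDiarmid bound\\
\cite{bgm24} & strong & $\log^{3/2}n,\ \log^2n$ & stability, generalization of an auxiliary loss\\
Theorem~\ref{thm:main} & strong & $\log^2n,\ \log^2n$ & variance of a sample mean\\
Theorem~\ref{thm:single} & strong & $\log n,\ \log^{3/2}n$ & variance of a sample mean\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Works:}
Phased output perturbation was introduced for convex minimization by Feldman, Koren and Talwar \cite{fkt}. The closest work after \cite{ztoh} is by Bassily, Guzm\'an and Menart \cite{bgm23}. They first obtained the near-optimal rate for the strong gap, also in near-linear time, using the recursive regularization of Allen-Zhu \cite{allenzhu}. Their later analysis \cite{bgm24} removes a concentration step and covers non-Euclidean norms. The idea of tracking distances to regularized population saddle points appears in both papers. Both bound these distances through stability and generalization. Both also keep all past regularizers in the objective, so the accumulated terms have to be controlled. Our proof needs neither step; see Table~\ref{tab:compare}.

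Our tools are known outside privacy, and we reprove them. Lemma~\ref{lm:perturb} is the classical perturbation bound for strongly monotone variational inequalities (see \cite{dafermos}). On neighboring datasets it gives the stability bound of \cite{zhwz,ztoh}. Related variance bounds at a population solution appear in \cite[Theorem 4]{zhwz} and \cite[Lemma 2.2]{ads}. The sum in Lemma~\ref{lm:telescope} is the inexact proximal point estimate of Davis, Drusvyatskiy, Xiao and Zhang \cite[Theorem 3.1]{ddxz}. Li, Li and Zhang \cite{llz} applied it separately to the primal and dual functions of a saddle problem, to obtain non-private high-probability bounds. Lemma~\ref{lm:residual} is an inexact version of the fact that proximal point residuals do not increase \cite{brezis}. What we add is the observation that these tools alone prove the private theorem, and the single-run guarantee.

\paragraph{Notations:}
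The norm $\|\cdot\|$ is Euclidean, $\|h\|_M^2=\langle h,Mh\rangle$, and $\Pi_C$ is the projection onto $C$. We write $z=(x,y)$, $\cZ=\cX\times\cY$ and $d=\max\{d_x,d_y\}$. The logarithm $\log$ has base $2$, $\ln$ is natural, and $\tilde\cO$ suppresses logarithmic factors.

\section{Preliminaries}

\subsection{Differential Privacy}

\begin{definition}
Two datasets are \emph{neighboring} if they differ in one entry. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\bP(\mathcal M(S)\in E)\le e^\varepsilon\,\bP(\mathcal M(S')\in E)+\delta$ for all neighboring $S,S'$ and all events $E$.
\end{definition}

We take $n\ge2$ and, as in \cite{ztoh}, $\varepsilon\in(0,1)$ and $\delta\in(0,1/n)$. The next facts are standard, and Appendix~\ref{sec:app} derives these forms of them.

\begin{lemma}\label{lm:dp}
Let $\varepsilon',\delta'\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $U,U'$ be random vectors with $\bP(\|U-U'\|>\Delta)\le\delta'$. Let $\zeta\sim\cN(0,\sigma^2I)$ be independent of $(U,U')$, with $\sigma=\Delta\sqrt{2\ln(1.25/\delta')}/\varepsilon'$. Then $\bP(U+\zeta\in E)\le e^{\varepsilon'}\bP(U'+\zeta\in E)+2\delta'$ for all $E$.
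\item[(b)] Suppose each phase of an algorithm uses only its own batch, the previous output and fresh randomness. If the batches are disjoint and each phase is $(\varepsilon',\delta')$-DP for every value of the previous output, then the algorithm is $(\varepsilon',\delta')$-DP.
\item[(c)] Two $(\varepsilon',\delta')$-DP mechanisms with independent randomness are jointly $(2\varepsilon',2\delta')$-DP.
\end{enumerate}
\end{lemma}

\subsection{Stochastic Minimax Optimization}

\begin{assumption}\label{asp}
The sets $\cX\subset\R^{d_x}$ and $\cY\subset\R^{d_y}$ are nonempty, closed and convex, and their points have norm at most $D$. For each $\xi$, the function $f(\cdot,\cdot;\xi)$ is convex-concave, differentiable and $L$-Lipschitz on $\cZ$.
\end{assumption}

The smoothness constant matters only for the running time (Remark~\ref{rmk:time}). Let $F^*=\min_x\max_yF=\max_y\min_xF$, and define
\[
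  \Gap(x,y)=\max_{y'\in\cY}F(x,y')-\min_{x'\in\cX}F(x',y).
\]
On $\cZ$, this function is $\sqrt2L$-Lipschitz and at most $2\sqrt2LD$. The \emph{strong gap} of a random pair $(\bar x,\bar y)$ is $\E\,\Gap(\bar x,\bar y)$. It dominates the \emph{weak gap} $\max_y\E F(\bar x,y)-\min_x\E F(x,\bar y)$.

Let $g(z;\xi)=(\nabla_xf(z;\xi),-\nabla_yf(z;\xi))$. We take gradients within the affine hull of $\cZ$, so that $\|g\|\le L$. For a distribution $Q$, let $F_Q$ and $g_Q$ be the means of $f$ and $g$ under $Q$. Thus $F=F_P$. A batch $B$ is identified with its empirical distribution. Convexity and concavity give
\begin{equation}\label{eq:cc}
  F_Q(x,y')-F_Q(x',y)\le\langle g_Q(z),z-z'\rangle\qquad\text{for all }z,z'\in\cZ.
\end{equation}
Exchanging $z$ and $z'$ and adding shows that $g_Q$ is \emph{monotone}: $\langle g_Q(z)-g_Q(z'),z-z'\rangle\ge0$.

The algorithms use $K=\lfloor\log n\rfloor$ disjoint batches $S_1,\dots,S_K$, each of $m=\lfloor n/K\rfloor$ samples. For $n<64$ we have $\log n\ge\sqrt n/2$, so the bounds in both theorems exceed $2\sqrt2LD$ and hold trivially. In all utility estimates we therefore assume $n\ge64$. Then $n/K>10$, and
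\begin{equation}\label{eq:round}
  K\ge6,\qquad m\ge0.9\,n/K,\qquad n/2<2^K\le n.
\end{equation}

\section{Output Perturbation for One Regularized Problem}

We begin with a single phase. Fix a center $a=(a_x,a_y)\in\R^{d_x}\times\R^{d_y}$ and weights $\lambda\ge\nu>0$. For a distribution $Q$, let $z_Q=(x_Q,y_Q)$ be the unique saddle point on $\cZ$ of
\begin{equation}\label{eq:sub}
  F_Q(x,y)+\frac\lambda2\|x-a_x\|^2-\frac\nu2\|y-a_y\|^2 .
\end{equation}
With $M=\mathrm{diag}(\lambda I_{d_x},\nu I_{d_y})$, its first-order optimality condition is
\begin{equation}\label{eq:opt}
  \langle g_Q(z_Q)+M(z_Q-a),\,u-z_Q\rangle\ge0\qquad\text{for all }u\in\cZ.
\end{equation}

\begin{lemma}\label{lm:perturb}
For any two distributions $Q$ and $R$,
\[
  \|z_Q-z_R\|_M\le\frac{\|g_Q(z_R)-g_R(z_R)\|}{\sqrt\nu}.
\]
\end{lemma}

\begin{proof}
Let $h=z_Q-z_R$. Add \eqref{eq:opt} for $Q$ at $u=z_R$ to \eqref{eq:opt} for $R$ at $u=z_Q$, and then use the monotonicity of $g_Q$:
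\[
  \|h\|_M^2\le\langle g_R(z_R)-g_Q(z_Q),h\rangle\le\langle g_R(z_R)-g_Q(z_R),h\rangle .
\]
Conclude by the Cauchy--Schwarz inequality and $\|h\|\le\|h\|_M/\sqrt\nu$.
\end{proof}

Algorithm~\ref{alg:phase} is one phase of \cite[Algorithm 4]{ztoh}. We apply Lemma~\ref{lm:perturb} to it twice. Taking $R$ to be a neighboring batch gives privacy, and taking $R=P$ gives accuracy.

\begin{algorithm}[ht]
\caption{Output Perturbation for One Phase}\label{alg:phase}
\begin{algorithmic}[1]
\REQUIRE Batch $B$ of size $m$, center $a$, weights $\lambda\ge\nu$, base solver $\cA$.
\STATE Apply $\cA$ to \eqref{eq:sub} with $Q=B$. It returns $z=(x,y)\in\cZ$ that satisfies $\|z-z_B\|_M^2\le L^2/(\nu m^2)$ with probability at least $1-\delta/8$.
\ENSURE $\tilde x=x+\cN(0,\sigma^2I)$, where $\sigma=(8L/(m\varepsilon))\sqrt{2\ln(5/\delta)/(\lambda\nu)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:phase}
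For each fixed center, Algorithm~\ref{alg:phase} is $(\varepsilon/2,\delta/2)$-DP. If $B\sim P^m$ and $n\ge64$, then
\begin{equation}\label{eq:phase}
  \lambda\,\E\|\tilde x-x_P\|^2\le\frac{L^2}{\nu}\Big(\frac{5K}{n}+160K^2\rho^2\Big)+\frac{\lambda D^2}{2n}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Privacy.} Neighboring batches satisfy $\|g_B-g_{B'}\|\le2L/m$ everywhere, so Lemma~\ref{lm:perturb} gives $\|z_B-z_{B'}\|_M\le2L/(m\sqrt\nu)$. With probability at least $1-\delta/4$, the solver succeeds on both batches. Its outputs then satisfy
\[
  \sqrt\lambda\,\|x-x'\|\le\|z-z'\|_M\le\frac{4L}{m\sqrt\nu}.
\]
Apply Lemma~\ref{lm:dp}(a) with $\Delta=4L/(m\sqrt{\lambda\nu})$, $\varepsilon'=\varepsilon/2$ and $\delta'=\delta/4$.

\emph{Accuracy.} The point $z_P$ does not depend on $B$. Hence $g_B(z_P)$ is an average of $m$ independent vectors with mean $g_P(z_P)$ and norm at most $L$. By Lemma~\ref{lm:perturb},
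\[
  \E\|z_B-z_P\|_M^2\le\frac1\nu\,\E\|g_B(z_P)-g_P(z_P)\|^2\le\frac{L^2}{\nu m}.
\]
If the solver succeeds, then $\lambda\|x-x_P\|^2\le2L^2/(\nu m^2)+2\|z_B-z_P\|_M^2$. If it fails, then $\lambda\|x-x_P\|^2\le4\lambda D^2$. The noise is centered and independent, so
\[
  \lambda\,\E\|\tilde x-x_P\|^2\le\frac{4L^2}{\nu m}+\lambda d\sigma^2+\frac{\lambda D^2\delta}{2}.
\]
Now substitute $\lambda d\sigma^2=128L^2\rho^2n^2/(\nu m^2)$, $m\ge0.9\,n/K$ and $\delta<1/n$.
\end{proof}

\section{Differentially Private Stochastic Minimax Optimization}

\subsection{Separate Primal and Dual Runs for Convex-Concave Functions}

Algorithm~\ref{alg:two} combines Algorithms 4 and 5 of \cite{ztoh}. We have made the rounding of $K$ and $m$ explicit, and we project the final output so that $F$ is evaluated where the assumptions hold.\footnote{The proof in \cite{ztoh} applies the Lipschitz bound at the unprojected point $\tilde x_K$, which may lie outside $\cX$. If that bound is assumed there, then Lemma~\ref{lm:telescope} and the computation after it hold verbatim without the projection. The initial points in \cite{ztoh} are taken to be $0$.}

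\begin{algorithm}[ht]
\caption{Phased Output Perturbation with Primal and Dual Runs \cite{ztoh}}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Batches $S_1,\dots,S_K$, solver $\cA$, parameter $\mu$, initial points $\tilde x_0,\tilde y_0$ of norm at most $D$.
\FOR{$k=1,\dots,K$}
  \STATE Obtain $\tilde x_k$ from Algorithm~\ref{alg:phase} with $B=S_k$, $a=(\tilde x_{k-1},0)$, $\lambda=\mu_k\triangleq2^k\mu$ and $\nu=\mu$.
\ENDFOR
\STATE Obtain $\tilde y_K$ from the same loop, started at $\tilde y_0$, for the loss $(y,x)\mapsto-f(x,y;\xi)$.
\ENSURE $(\bar x,\bar y)=(\Pi_\cX\tilde x_K,\ \Pi_\cY\tilde y_K)$.
\end{algorithmic}
\end{algorithm}

The dual regularizer is the same in every phase of the primal run. All phases therefore concern one deterministic $L$-Lipschitz function on $\cX$,
\[
  \Phi(x)=\max_{y\in\cY}\Big\{F(x,y)-\frac\mu2\|y\|^2\Big\}.
\]
Let $x_k^*$ be the population point $x_P$ of phase $k$. Maximizing over $y$ in \eqref{eq:sub} shows that
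\begin{equation}\label{eq:prox}
  x_k^*=\arg\min_{x\in\cX}\Big\{\Phi(x)+\frac{\mu_k}2\|x-\tilde x_{k-1}\|^2\Big\}.
\end{equation}

\begin{lemma}\label{lm:telescope}
For every realization of the primal run,
\[
  \max_{y\in\cY}F(\bar x,y)-F^*\le\sum_{k=1}^K\mu_k\|\tilde x_k-x_k^*\|^2+\frac92\mu D^2+\frac{L^2}{4\mu_K}.
\]
\end{lemma}

\begin{proof}
Let $x_0^*$ minimize $\max_yF(\cdot,y)$ on $\cX$, so that $\Phi(x_0^*)\le F^*$. Put $e_k=\mu_k\|\tilde x_k-x_k^*\|^2$ for $0\le k\le K$. Comparing the minimizer in \eqref{eq:prox} with $x_{k-1}^*$, and using $\mu_k/2=\mu_{k-1}$, gives
\[
  \Phi(x_k^*)\le\Phi(x_{k-1}^*)+e_{k-1}\qquad(1\le k\le K).
\]
Projection onto $\cX$ does not increase the distance to $x_K^*$, so
\[
  \Phi(\bar x)\le\Phi(x_K^*)+L\|\tilde x_K-x_K^*\|\le\Phi(x_K^*)+e_K+\frac{L^2}{4\mu_K}.
\]
Add these inequalities, and use $e_0\le4\mu D^2$ and $\max_yF(\bar x,y)\le\Phi(\bar x)+\mu D^2/2$.
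\end{proof}

It remains to substitute the value of $\mu$ chosen in \cite{ztoh}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp}, set $\mu=(L/D)\max\{2/\sqrt n,\ 13\rho\log n\}$. Then Algorithm~\ref{alg:two} is $(\varepsilon,\delta)$-DP, and
\[
  \max_{y\in\cY}\E F(\bar x,y)-\min_{x\in\cX}\E F(x,\bar y)
  \le\E\,\Gap(\bar x,\bar y)
  \le16LD\log^2(n)\bigg(\frac1{\sqrt n}+\frac{5\sqrt{d\ln(5/\delta)}}{n\varepsilon}\bigg).
\]
\end{theorem}

\begin{proof}
Each run is $(\varepsilon/2,\delta/2)$-DP by Lemmas~\ref{lm:phase} and~\ref{lm:dp}(b). The pair is $(\varepsilon,\delta)$-DP by Lemma~\ref{lm:dp}(c), and the projection is post-processing.

The batch $S_k$ is independent of $\tilde x_{k-1}$, so \eqref{eq:phase} applies conditionally on $\tilde x_{k-1}$. We have $\mu\ge2L/(D\sqrt n)$, $\mu\ge13K\rho L/D$ and $\mu_k\le n\mu$. Using these in the three terms of \eqref{eq:phase}, in that order, gives
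\[
  \mu_k\,\E\|\tilde x_k-x_k^*\|^2\le\frac{5KLD}{2\sqrt n}+\frac{160}{169}\mu D^2+\frac12\mu D^2\le\frac{3KLD}{\sqrt n}+2\mu D^2 .
\]
Also $L^2/(4\mu_K)\le L^2/(2n\mu)\le\mu D^2/8$. Lemma~\ref{lm:telescope} now yields
\[
  \E\max_{y\in\cY}F(\bar x,y)-F^*\le\frac{3K^2LD}{\sqrt n}+(2K+5)\mu D^2\le LD\log^2(n)\Big(\frac4{\sqrt n}+39\rho\Big).
\]
The last step uses $6\le K\le\log n$, so that $2K+5\le3K$, together with $\mu D^2\le LD(2/\sqrt n+13\rho\log n)$.

The dual run is the primal run for a game of value $-F^*$. The same bound therefore holds for $F^*-\E\min_xF(x,\bar y)$. The two bounds add up to $LD\log^2(n)(8/\sqrt n+78\rho)$, which is at most \eqref{eq:target}.
\end{proof}

Minimization is a special case of the problem, so the rate is optimal up to logarithmic factors whenever it is nontrivial \cite{bst,bftt}. For the running time we use the same non-private solver as \cite{ztoh}.

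\begin{remark}[Gradient complexity]\label{rmk:time}
Suppose each $\nabla f(\cdot;\xi)$ is $\ell$-Lipschitz. The accelerated SVRG method of \cite[Section 5, Theorem 3]{pb} handles the quadratic terms and constraints of \eqref{eq:sub} by a proximal step, which here is a projection. From any $z^0\in\cZ$ and for any $\gamma\in(0,1/2)$, it finds $z\in\cZ$ with
\[
  \E\|z-z_B\|_M^2\le\gamma\|z^0-z_B\|_M^2
\]
using $\tilde\cO((m+\sqrt m\,\ell/\nu)\ln(1/\gamma))$ gradients. Since $\|z^0-z_B\|_M^2\le8\lambda D^2$, Markov's inequality shows that $\gamma=\delta L^2/(64\lambda\nu m^2D^2)$ meets the requirement of Algorithm~\ref{alg:phase}. Every phase has $\nu\ge L/(D\sqrt n)$. The total cost is thus $\tilde\cO(n+n\ell D/L)$, as in \cite{ztoh}.
\end{remark}

\subsection{A Single Run for Convex-Concave Functions}

When $\lambda=\nu$, a phase can release the whole vector $\tilde z=z+\cN(0,\sigma^2I)$ with the same $\sigma$. Indeed, $\|h\|_M^2=\lambda\|h\|^2$ in this case, so the proof of Lemma~\ref{lm:phase} applies with $z$ in place of $x$. The dimension is now at most $2d$ and the squared diameter at most $8D^2$. This \emph{joint release} is therefore $(\varepsilon/2,\delta/2)$-DP, and $\lambda\E\|\tilde z-z_P\|^2$ is at most twice the right-hand side of \eqref{eq:phase}.

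\begin{algorithm}[ht]
\caption{Phased Output Perturbation with a Single Run}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE Batches $S_1,\dots,S_K$, solver $\cA$, initial point $\tilde z_0=0$.
\FOR{$k=1,\dots,K$}
  \STATE Obtain $\tilde z_k$ by a joint release with $B=S_k$, $a=\tilde z_{k-1}$ and $\lambda=\nu=\lambda_k\triangleq2^{k/2}L/(D\sqrt n)$.
\ENDFOR
\ENSURE $\bar z=\Pi_\cZ\tilde z_K$.
\end{algorithmic}
\end{algorithm}

Let $z_k^*$ be the population point $z_P$ of phase $k$ in Algorithm~\ref{alg:one}. In place of $\Phi$, we track the squared norm of the \emph{residual} $v_k=\lambda_k(\tilde z_{k-1}-z_k^*)$.

\begin{lemma}\label{lm:residual}
For every realization, $\Gap(z_K^*)\le2\sqrt2D\|v_K\|$, and
\[
  \|v_{k+1}\|^2\le\|v_k\|^2+\lambda_{k+1}^2\|\tilde z_k-z_k^*\|^2\qquad(1\le k<K).
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:opt} reads $\langle g_P(z_k^*),z_k^*-u\rangle\le\langle v_k,z_k^*-u\rangle$ for all $u\in\cZ$. Together with \eqref{eq:cc}, this gives the first claim.

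Now use this condition for phase $k$ at $u=z_{k+1}^*$, and for phase $k+1$ at $u=z_k^*$. Adding the two and using monotonicity gives $\langle v_{k+1}-v_k,\,z_{k+1}^*-z_k^*\rangle\ge0$. Put $b=\lambda_{k+1}(\tilde z_k-z_k^*)$, so that $\lambda_{k+1}(z_{k+1}^*-z_k^*)=b-v_{k+1}$. Then
\[
  0\le2\langle v_{k+1}-v_k,\,b-v_{k+1}\rangle=\|v_k\|^2+\|b\|^2-\|v_{k+1}\|^2-\|v_k+b-v_{k+1}\|^2 .\qedhere
\]
\end{proof}

The errors of the phases thus add in squares, so $K$ phases cost only a factor $\sqrt K$.

\begin{theorem}\label{thm:single}
Under Assumption~\ref{asp}, Algorithm~\ref{alg:one} is $(\varepsilon,\delta)$-DP, and
\[
  \E\,\Gap(\bar z)\le18LD\bigg(\frac{\log n}{\sqrt n}+\frac{5\log^{3/2}(n)\sqrt{d\ln(5/\delta)}}{n\varepsilon}\bigg).
\]
\end{theorem}

\begin{proof}
Privacy follows from Lemma~\ref{lm:dp}(b). Apply the bound for a joint release conditionally on $\tilde z_{k-1}$. Since $\lambda_k\le L/D$,
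\[
  \lambda_k^2\,\E\|\tilde z_k-z_k^*\|^2\le\eta^2\triangleq L^2\Big(\frac{11K}{n}+320K^2\rho^2\Big).
\]
We have $\|v_1\|^2\le2\lambda_1^2D^2=4L^2/n\le\eta^2$ and $\lambda_{k+1}^2=2\lambda_k^2$. Lemma~\ref{lm:residual} therefore gives $\E\|v_K\|^2\le2K\eta^2$. Since $\Gap$ is $\sqrt2L$-Lipschitz and $\lambda_K\ge L/(\sqrt2D)$,
\[
  \E\,\Gap(\bar z)\le2\sqrt2D\,\E\|v_K\|+\sqrt2L\,\E\|\tilde z_K-z_K^*\|\le(4\sqrt K+2)D\eta\le5\sqrt K\,D\eta .
\]
Finally, $5\eta\le L(18\sqrt{K/n}+90K\rho)$ and $K\le\log n$.
\end{proof}

Remark~\ref{rmk:time} applies to Algorithm~\ref{alg:one} as well, so its gradient complexity is also $\tilde\cO(n+n\ell D/L)$.

\section{Conclusion}

Phased output perturbation is a proximal point method for the population problem, in which sampling, inexact solving and privacy noise all enter as distance errors. This view gives a short proof of the convex-concave theorem of \cite{ztoh}, extends it to the strong gap, and shows that one run is enough. The logarithmic factors in Theorem~\ref{thm:single} come from splitting the data into $K$ batches and accumulating $K$ errors. We do not know whether a near-linear time method can avoid them.

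\appendix
\section{Supporting Facts on Differential Privacy}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lm:dp}]
(a) For fixed $u,u'$ with $\|u-u'\|\le\Delta$, the Gaussian mechanism \cite[Theorem A.1]{dr} gives
\[
  \bP(u+\zeta\in E)\le e^{\varepsilon'}\bP(u'+\zeta\in E)+\delta'.
\]
Integrate this over $(U,U')$ on the event $\|U-U'\|\le\Delta$. The complementary event adds at most $\delta'$.

(b) A changed sample lies in at most one batch, say that of phase $j$. The output of phase $j-1$ has the same law under both datasets. Conditionally on it, phase $j$ is $(\varepsilon',\delta')$-DP, and the later phases apply the same randomized post-processing to its output under both datasets. Averaging over the output of phase $j-1$ proves the claim.

(c) This is basic composition \cite[Theorem 3.16]{dr}.
\end{proof}

\end{document}
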